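\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float,hyperref}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{fed}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\hS}{\widehat{S}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Optimal Approach for Non-Convex Uniformly Concave Saddle Point Problems with H\"older-Continuous Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider composite saddle point problems that are non-convex in the primal variable and uniformly concave of degree $q$ in the dual variable. The primal gradient and the $p$-th dual derivative are $\nu$-H\"older continuous. For $q=p+\nu$, Alkousa, Gasnikov, Dvurechensky, Sadiev and Razouk reach an $\e$-stationary point with $\cO(\e^{-q/\nu})$ first-order and $\widetilde{\cO}(\e^{-q/\nu})$ higher-order oracle calls. We reduce both counts to $\cO(\e^{-\gamma})$, with no logarithmic factor, where
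\[
\gamma=\frac{1+\nu}{\nu}+\max\Big\{0,\;1-\frac{1+\nu}{\nu q}\Big\}.
\]
We also prove that every deterministic method needs $\Omega(\e^{-\gamma})$ first-order calls, for all $p$ and all $\nu\in(0,1]$. If $q>1+1/\nu$, it needs $\Omega(\e^{-\gamma})$ higher-order calls as well. In particular, the inner maximization leaves the exponent of non-convex minimization unchanged exactly when $q\le 1+1/\nu$.
\end{abstract}

\noindent\textbf{Keywords:} saddle point problem, non-convex optimization, uniform convexity, higher-order method, lower complexity bound.

\section{Introduction}

Robust optimization \cite{BTEN} and adversarial training \cite{SND} lead to saddle point problems, and these are often concave in the dual variable without being convex in the primal one. The usual goal is then a point at which a gradient-type measure for the function of maximal values is at most $\e$. The cost of finding such a point depends on how concave the inner problem is.

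For non-convex concave problems with Lipschitz gradients and a bounded dual set, proximal point methods make the gradient of the Moreau envelope small in $\widetilde\cO(\e^{-3})$ calls \cite{TJNO,LJJ}.\footnote{The symbol $\widetilde\cO$ hides logarithmic factors. In Theorem~\ref{th:upper} and its proof, $\cO$ hides factors that depend only on $q$ and $\nu$. In bounds that display only $\e$, the other problem parameters are fixed. No hidden factor depends on the dimensions.} The exponent $3$ was recently shown to be exact \cite{PZL,WGY,ZXS}. Pan, Zheng and Li \cite{PZL} prove $\Theta(\e^{-3})$ for arbitrary deterministic methods.

Under strong concavity with condition number $\kappa$, the complexity is $\sqrt\kappa\,\e^{-2}$ up to logarithms \cite{LJJ,ZYGKH,LTZJ}. Intermediate cases have been treated through the Kurdyka--\L ojasiewicz condition \cite{LZS,LW}. Uniform concavity of degree $q$ corresponds to the exponent $1-1/q$ in this condition. For it, the first-order method of Li, Zhu and So \cite{LZS} has complexity $\cO(\e^{-4+4/q})$, again with Lipschitz gradients and a bounded dual set.

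The closest work is that of Alkousa et al.\ \cite{AGDSR}, who introduced the class studied here. They show that the function of maximal values has a H\"older gradient with exponent $\nu/(q-\nu)$, minimize it by an adaptive gradient method, and solve the inner problems by a restarted tensor method. Their main theorem \cite[Theorem~2]{AGDSR} concerns $q=p+\nu$ and bounds the \emph{squared} norm of the gradient mapping. For the norm itself, it gives $\cO(\e^{-q/\nu})$ first-order and $\widetilde\cO(\e^{-q/\nu})$ higher-order calls. We know of no better upper bound for this whole class.

In this paper we replace $q/\nu$ by
\begin{equation}\label{gamma}
\gamma=\frac{1+\nu}{\nu}+\max\Big\{0,\;1-\frac{1+\nu}{\nu q}\Big\}
\end{equation}
and prove that $\gamma$ is optimal for deterministic methods. The improvement is strict for every $p\ge2$. While $q/\nu$ grows linearly with $p$, the exponent $\gamma$ stays below $2+1/\nu$. For $\nu=1$ and $q>2$ it equals $3-2/q$, which is smaller than both $3$ and $4-4/q$.
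\begin{center}
\begin{tabular}{l|ccccc}
$(p,\nu)$ & $(2,1)$ & $(3,1)$ & $(2,\frac12)$ & $(3,\frac12)$ & $(2,\frac14)$\\[2pt] \hline
exponent in \cite{AGDSR} & $3$ & $4$ & $5$ & $7$ & $9$\\
optimal exponent $\gamma$ & $7/3$ & $5/2$ & $3$ & $22/7$ & $5$
\end{tabular}
\end{center}

Section~2 states the problem and shows that smoothness in the dual variable improves the H\"older exponent of the coupling between the variables. Section~3 describes the algorithms and bounds the two oracle counts. Section~4 proves the lower bound. Its main new ingredient is a multiscale chain function whose gradient is H\"older continuous with a constant independent of the length of the chain.

\section{Preliminaries and Problem Statement}

\subsection*{The problem and the assumptions}

We study the problem
\begin{equation}\label{problem}
\min_{x\in\X}\max_{y\in\R^{n_y}}\big\{S(x,y):=F(x,y)-h(y)+r(x)\big\}.
\end{equation}
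All norms are Euclidean norms or the induced operator norms. The set $\X\subset\R^{n_x}$ is compact and convex, has diameter at most $D_\X$, and contains a ball of radius $\varrho>0$. (If its interior is empty, we work in its affine hull.) The function $r$ is closed and convex, finite on $\X$ and equal to $+\infty$ elsewhere. The function $h$ is differentiable and, for some $q\ge2$ and $\sigma>0$,
\[
h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\tfrac{\sigma}{q}\|y'-y\|^q\qquad\forall y,y'.
\]
Each $F(x,\cdot)$ is concave. For an integer $p\ge1$, a number $\nu\in(0,1]$, and all $x,x'\in\X$ and $y,y'\in\R^{n_y}$,
\begin{align}
\|\nabla_xF(x,y)-\nabla_xF(x',y')\|&\le L_{xx}\|x-x'\|^\nu+L_{xy}\|y-y'\|^\nu,\label{Hx}\\
\|\nabla_y^pF(x,y)-\nabla_y^pF(x',y')\|&\le L_{yx}\|x-x'\|^\nu+L_{yy}\|y-y'\|^\nu,\label{Hy}
\end{align}
with positive constants. These are the smoothness conditions used in \cite[Theorem~2]{AGDSR}.

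Put
\[
\hS(x,y)=F(x,y)-h(y),\qquad g(x)=\max_y\hS(x,y),\qquad\Phi=g+r.
\]
The maximizer $y^*(x)$ is unique, $\nabla g(x)=\nabla_xF(x,y^*(x))$ by Danskin's theorem, and
\begin{equation}\label{growth}
g(x)-\hS(x,y)\ge\tfrac\sigma q\|y-y^*(x)\|^q .
\end{equation}
We are given a starting pair with $\Phi(x^0)-\min\Phi\le\Delta$ and $\|y^0-y^*(x^0)\|\le R_y$.

At a point $(x,y)\in\X\times\R^{n_y}$, the \emph{first-order oracle} returns $F$ and $\nabla_xF$. The \emph{higher-order oracle} returns $F,\nabla_yF,\dots,\nabla_y^pF$. The composite terms $r$ and $h$ are known, and operations with them are not counted.

\begin{fed}\label{def:stat}
A point $x\in\X$ is \emph{$\e$-stationary} if $\operatorname{dist}(0,\nabla g(x)+\partial r(x))\le\e$.
\end{fed}
Since proximal maps are non-expansive, the gradient mapping at such a point has norm at most $\e$ for every step size.

\subsection*{Auxiliary statements}

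Our method uses the coupling between the variables through the inequality
\begin{equation}\label{coupling}
\|\nabla_xF(x,y)-\nabla_xF(x,y')\|\le B\|y-y'\|^\beta,\qquad\beta\in[\nu,1].
\end{equation}
By \eqref{Hx} it holds with $\beta=\nu$ and $B=L_{xy}$. The next lemma shows that the assumptions give more. It is a dimension-free form of the classical interpolation between directional smoothness conditions (cf.\ \cite{Nik}).

\begin{lem}\label{lem:interp}
If $\nu<\beta\le1$ and $\beta<\nu p$, then \eqref{coupling} holds with $B$ depending only on $p,\nu,\beta$, $L_{xx}$, $L_{xy}$, $L_{yx}$, $D_\X$ and $\varrho$.
\end{lem}
\begin{proof}
Here $p\ge2$, and $C$ denotes constants depending on the listed parameters. Taylor's formula along a ray and the equivalence of norms on univariate polynomials of degree less than $p$ give, for $H\in C^p(\R^{n_y})$ and $t>0$,
\begin{equation}\label{landau}
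\|\nabla H(y)\|\le C\Big(t^{-1}\sup_{\|y'-y\|\le t}|H(y')-H(y)|+t^{p-1}\sup\|\nabla^pH\|\Big).
\end{equation}
Fix $x,z\in\X$ and set
\[
H_j(y)=2^j\big[F(x+2^{-j}(z-x),y)-F(x,y)\big],\qquad H_\infty(y)=\langle\nabla_xF(x,y),z-x\rangle .
\]
By \eqref{Hx} and \eqref{Hy}, $|H_j-H_\infty|\le C2^{-j\nu}$ and $\|\nabla^pH_j\|\le C2^{j(1-\nu)}$. The differences $E_j=H_{j+1}-H_j$ obey the same two bounds. Hence \eqref{landau} with $t=2^{-j/p}$ yields
\[
|E_j(y)-E_j(y')|\le C2^{-j\nu}\min\{1,2^{j/p}\|y-y'\|\}\le C2^{-j(\nu-\beta/p)}\|y-y'\|^\beta .
\]
These constants are summable. The function $H_0$ is $\nu$-H\"older with constant $L_{xy}D_\X$. By \eqref{landau} with $t=1$ it is also $C$-Lipschitz, and so it is $\beta$-H\"older with constant $C$. Thus $H_\infty=H_0+\sum_{j\ge0}E_j$ satisfies
\[
|\langle\nabla_xF(x,y)-\nabla_xF(x,y'),z-x\rangle|\le C\|y-y'\|^\beta\qquad\forall z\in\X .
\]
Apply this to pairs of antipodal points $z$ of the inscribed ball and subtract. This gives \eqref{coupling} with $B=C/\varrho$.
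\end{proof}

We also need the estimate behind \cite[Lemma~1]{AGDSR}. For $y=y^*(x)$ and $y'=y^*(x')$, inequality \eqref{growth}, the optimality of $y'$ and \eqref{coupling} give
\begin{equation}\label{ystar}
\tfrac\sigma q\|y-y'\|^q\le[F(x,y)-F(x,y')]-[F(x',y)-F(x',y')]\le B\|x-x'\|\,\|y-y'\|^\beta .
\end{equation}

\section{The Algorithms and the Proposed Approach}

All our inner problems ask to maximize a function
\begin{equation}\label{Q}
Q(y)=\hS(x,y)-b\|y-y'\|^2,\qquad b\ge0 .
\end{equation}
An \emph{$\eta$-maximizer} is a point whose value is within $\eta$ of the maximum. We write $\mathtt{Max}(Q,y,\eta)$ for an $\eta$-maximizer computed from the starting point $y$ with the higher-order oracle alone.

\subsection*{Algorithm for the outer problem}

Fix $\delta,R>0$ with $L_{xx}R^{1+\nu}\le\delta$, and put
\begin{equation}\label{param}
D=\Big(\frac{q\delta}{\sigma}\Big)^{1/q},\quad \ell=\frac{\delta}{R^2},\quad\mu=\frac{\delta}{D^2},\quad K=\frac{BRD^\beta}{\delta},\quad N=\big\lceil(3K)^{\frac2{1+\beta}}\big\rceil .
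\end{equation}
As in \cite{Nes15}, we replace powers by quadratics at the price of an additive error. The inequalities $t^{1+\nu}\le t^2+1$ and $t^q\ge t^2-1$ for $t\ge0$, together with \eqref{Hx} and \eqref{growth}, give
\begin{gather}
|F(x,y)-F(c,y)-\langle\nabla_xF(c,y),x-c\rangle|\le\ell\|x-c\|^2+\delta,\label{lin}\\
\Phi(x)-S(x,y)\ge\mu\|y-y^*(x)\|^2-\delta\label{quad}
\end{gather}
for all $x,c\in\X$ and all $y$.

Algorithm~\ref{alg:round} approximately solves a local saddle point problem around a center $c$. The primal player uses optimistic mirror descent \cite{RS}. The dual player makes a proximal step after seeing the primal move, a pairing of the kind used in \cite{WA}.

\begin{algorithm}[H]
\caption{$\mathtt{Round}(r,c,w,\delta,R)$}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE $c\in\X$, a $\delta$-maximizer $w$ of $\hS(c,\cdot)$, the parameters \eqref{param}.
\STATE Set $v_0=c$, $y_0=w$, $G_0=\nabla_xF(c,w)$, $P(x)=r(x)+8\ell\|x-c\|^2$, $b_k=\mu(2N+1-k)/18$.
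\FOR{$k=1,\dots,N$}
\STATE $x_k=\argmin_x\{\langle G_{k-1},x\rangle+P(x)+N\ell\|x-v_{k-1}\|^2\}$.
\STATE $y_k=\mathtt{Max}(Q_k,y_{k-1},\frac{\delta}{2N})$, where $Q_k(y)=\hS(x_k,y)-b_k\|y-y_{k-1}\|^2$.
\STATE $G_k=\nabla_xF(c,y_k)$ and $v_k=\argmin_x\{\langle G_k,x\rangle+P(x)+N\ell\|x-v_{k-1}\|^2\}$.
\ENDFOR
\ENSURE $\bar x=\frac1N\sum_{k=1}^Nx_k$ and $\bar w=\mathtt{Max}(\hS(\bar x,\cdot),w,\delta)$.
\end{algorithmic}
\end{algorithm}

The decrease of $\Phi$ in a round controls both the motion of the dual variable and the quality of the center.

\begin{lem}\label{lem:round}
In Algorithm~\ref{alg:round}, let
\[
d=\Phi(c)-\Phi(\bar x),\quad E=\mu\|y^*(\bar x)-w\|^2,\quad t_k=\frac{N\|y_k-y_{k-1}\|^2}{D^2},\quad\bar t=\frac1N\sum_{k=1}^Nt_k .
\]
Then
\begin{gather}
\tfrac19E+\tfrac1{18}\delta\bar t\le d+15\delta,\label{motion}\\
\Phi(c)\le\Phi(x)+10\ell\|x-c\|^2+2d+21\delta\qquad\forall x\in\X.\label{center}
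\end{gather}
\end{lem}
\begin{proof}
The optimality of $v_k$ and $x_k$ gives
\begin{align*}
\langle G_k,v_k-x\rangle+P(v_k)-P(x)&\le N\ell\big(\|x-v_{k-1}\|^2-\|x-v_k\|^2-\|v_k-v_{k-1}\|^2\big),\\
\langle G_{k-1},x_k-v_k\rangle+P(x_k)-P(v_k)&\le N\ell\big(\|v_k-v_{k-1}\|^2-\|v_k-x_k\|^2\big).
\end{align*}
We add them and apply Young's inequality to $\langle G_k-G_{k-1},x_k-v_k\rangle$:
\[
\langle G_k,x_k-x\rangle+P(x_k)-P(x)\le N\ell\big(\|x-v_{k-1}\|^2-\|x-v_k\|^2\big)+\frac{\|G_k-G_{k-1}\|^2}{4N\ell}.
\]
By \eqref{coupling} and \eqref{param}, the last term is at most $\frac14\delta K^2N^{-1-\beta}t_k^\beta\le\frac{\delta}{36}(1+t_k)$. Using \eqref{lin} at $x_k$ and at $x$, we get
\begin{multline}\label{primal}
S(x_k,y_k)-S(x,y_k)\le N\ell\big(\|x-v_{k-1}\|^2-\|x-v_k\|^2\big)\\
+9\ell\|x-c\|^2-7\ell\|x_k-c\|^2+2\delta+\tfrac{\delta}{36}(1+t_k).
\end{multline}

For the dual step take $\tau=1/(2N+1-k)$, so that $(1-\tau)b_k=b_{k+1}$. By strong concavity, for every $y$,
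\[
Q_k(y_k)+\tfrac\delta{2N}\ge Q_k\big((1-\tau)y_k+\tau y\big)\ge(1-\tau)Q_k(y_k)+\tau Q_k(y)+\tau b_{k+1}\|y-y_k\|^2 .
\]
Since $1/\tau\le2N$ and $b_k\ge\mu N/18$, it follows that
\begin{equation}\label{dual}
S(x_k,y)-S(x_k,y_k)\le b_k\|y-y_{k-1}\|^2-b_{k+1}\|y-y_k\|^2-\tfrac{\delta}{18}t_k+\delta .
\end{equation}

Let $\bar y=\frac1N\sum_{k=1}^Ny_k$ and $X=\frac1N\sum_{k=1}^N\|x_k-c\|^2\ge\|\bar x-c\|^2$. Concavity gives $\frac1N\sum_kS(x,y_k)\le S(x,\bar y)$. Inequality \eqref{lin} and the convexity of $r$ give $S(\bar x,y)\le\frac1N\sum_kS(x_k,y)+2\ell X+2\delta$. We average the sum of \eqref{primal} and \eqref{dual} over $k$ and take $y=y^*(\bar x)$. As $b_1/N=\mu/9$, we obtain
\begin{equation}\label{master}
\Phi(\bar x)-S(x,\bar y)+5\ell\|\bar x-c\|^2+\tfrac{\delta}{36}\bar t\le10\ell\|x-c\|^2+\tfrac19E+6\delta\qquad\forall x\in\X .
\end{equation}
Add the cases $x=c$ and $x=\bar x$. The terms with $\ell$ cancel, and \eqref{quad} gives
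\[
\mu\|\bar y-y^*(c)\|^2+\mu\|\bar y-y^*(\bar x)\|^2+\tfrac{\delta}{18}\bar t\le d+\tfrac29E+14\delta .
\]
By \eqref{growth}, $\|w-y^*(c)\|\le D$. Hence the first two terms on the left sum to at least $E/3-\delta$, which proves \eqref{motion}. Finally, \eqref{center} follows from \eqref{master}, \eqref{motion} and $S(x,\bar y)\le\Phi(x)$.
\end{proof}

\subsection*{Algorithm for the inner problem}

In this subsection $q=p+\nu$ and $\kappa=L_{yy}/\sigma$. Let $\hat y$ and $Q^*$ be the maximizer and the maximum of \eqref{Q}. We use a procedure $\mathcal A$ which makes at most $M\ge1$ higher-order calls and, from any $y$, produces a point with
\begin{equation}\label{halving}
Q^*-Q(\mathcal A(y))\le\frac{\sigma}{2q}\|y-\hat y\|^q\le\frac12\big(Q^*-Q(y)\big).
\end{equation}
The second inequality holds by uniform concavity.

One choice is the Unified Acceleration Framework \cite{SJM}. For a convex composite problem whose smooth part has a $\nu$-H\"older $p$-th derivative with constant $L$, where $p+\nu\ge2$, its error after $m$ iterations is $\cO(L\|y-\hat y\|^{p+\nu}m^{-(3(p+\nu)-2)/2})$. If an iteration is counted as one call, as in \cite{AGDSR}, this gives
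\begin{equation}\label{M}
M=\cO\big(1+\kappa^{\frac{2}{3q-2}}\big).
\end{equation}

That method contains a line search, so we note that our dependence on $\e$ does not rest on this convention. Let $T_y$ be the $p$-th Taylor polynomial of $F(x,\cdot)$ at $y$. Let $y^+$ maximize \eqref{Q} with $F(x,\cdot)$ replaced by $T_y-L_{yy}\|\cdot-y\|^q$. This step costs one call, and \eqref{Hy} gives $Q(y^+)\ge Q(u)-2L_{yy}\|u-y\|^q$ for all $u$. With $u=\hat y$, the error after the first step is at most $2L_{yy}\|y-\hat y\|^q$. With $u=y+\tau(\hat y-y)$ and $\tau=(1+4q\kappa)^{-1/(q-1)}$, every further step multiplies the error by at most $1-\tau+2q\kappa\tau^q\le1-\tau/2$. Thus \eqref{halving} is attainable with $M$ depending only on $q$ and $\kappa$ even when every call is counted.

\begin{algorithm}[H]
\caption{$\mathtt{Max}(Q,y,\eta)$ for $q=p+\nu$}\label{alg:max}
\begin{algorithmic}[1]
\STATE Set $u_0=y$, and compute $u_i=\mathcal A(u_{i-1})$ for $i=1,2,\dots$ until $Q(u_i)-Q(u_{i-1})\le\eta$.
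\ENSURE The last point $u_i$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:max}
Algorithm~\ref{alg:max} returns an $\eta$-maximizer after at most $2+\log_2(1+Z)$ runs of $\mathcal A$, where $Z=\sigma\|y-\hat y\|^q/(q\eta)$.
\end{lem}
\begin{proof}
Let $e_i=Q^*-Q(u_i)$. By \eqref{halving}, $e_i\le e_{i-1}-e_i$, so $e_i\le\eta$ at termination. Also $e_i\le2^{-i}Z\eta$ for $i\ge1$. Once $e_i\le\eta$, the algorithm makes at most one more run.
\end{proof}

\subsection*{The proposed approach}

We repeat rounds while they decrease $\Phi$. When a round fails to do so, \eqref{center} shows that the center almost solves its own proximal problem. This is weaker than $\e$-stationarity, because $\nabla g$ is much less regular than $\nabla_xF$. We therefore add a quadratic term at the center and continue with a smaller $\delta$. Accumulating regularizers in this way is a known device for making gradients small \cite{AZ,LOZ,PSMZP}.

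Set $\theta=\nu/(2q)$ and
\[
\e_0=\frac{(1-2^{-\theta})\,\e}{171},\qquad\e_j=2^{-\theta j}\e_0,\qquad\delta_j=2^{-j}L_{xx}^{-1/\nu}\e_0^{1+1/\nu},\qquad R_j=\frac{\delta_j}{\e_j}.
\]
Since $(1-\theta)\nu\ge\theta$, we have $L_{xx}R_j^\nu\le\e_j$, that is, $L_{xx}R_j^{1+\nu}\le\delta_j$. Let $D_j,\ell_j,K_j,N_j$ be the corresponding parameters \eqref{param}. Then $K_{j+1}=2^{\theta-\beta/q}K_j\le2^{-\theta}K_j$. Let $J\ge0$ be the first index with $K_J\le1$.

\begin{algorithm}[H]
\caption{The complete method}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $c=x^0$, $w=y^0$, $r_0=r$.
\FOR{$j=0,\dots,J$}
\STATE $w\leftarrow\mathtt{Max}(\hS(c,\cdot),w,\delta_j)$. Write $S_j(x,y)=\hS(x,y)+r_j(x)$.
\LOOP
\STATE $(\bar x,\bar w)=\mathtt{Round}(r_j,c,w,\delta_j,R_j)$.
\STATE If $S_j(c,w)-S_j(\bar x,\bar w)\ge2\delta_j$, accept: $(c,w)\leftarrow(\bar x,\bar w)$. Otherwise leave the loop.
\ENDLOOP
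\STATE Set $c_j=c$ and $r_{j+1}=r_j+11\ell_j\|\cdot-c_j\|^2$.
\ENDFOR
\ENSURE $\hat x=\argmin_x\{\langle G,x\rangle+r_{J+1}(x)+2\ell_J\|x-c_J\|^2\}$, where $G=\nabla_xF(c_J,w)$.
\end{algorithmic}
\end{algorithm}

\begin{teo}\label{th:upper}
Let \eqref{coupling} hold, and put
\[
\delta_\e=L_{xx}^{-\frac1\nu}\e^{\frac{1+\nu}{\nu}},\qquad
\mathcal N=\Big(1+\frac{\Delta}{\delta_\e}\Big)\bigg(1+\Big[\frac{B}{\e}\Big(\frac{\delta_\e}{\sigma}\Big)^{\beta/q}\Big]^{\frac{2}{1+\beta}}\bigg).
\]
For every $q\ge2$, Algorithm~\ref{alg:main} returns an $\e$-stationary point after $\cO(\mathcal N)$ first-order calls. If $q=p+\nu$ and Algorithm~\ref{alg:max} is used, the number of higher-order calls is
\[
\cO\Big(M\mathcal N+M\log\big(1+\sigma R_y^q/\delta_\e\big)\Big).
\]
\end{teo}
\begin{proof}
Let $\Phi_j=g+r_j$. At stage $j$ we apply Lemma~\ref{lem:round} with $r_j$ in place of $r$.

\emph{First-order calls.} The difference tested in line~6 is within $\delta_j$ of $d$. So an accepted round has $d\ge\delta_j$, and a rejected round has $d<3\delta_j$. Applying \eqref{center} to the rejected round gives
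\begin{equation}\label{anchor}
\Phi_{j+1}(x)\ge\Phi_{j+1}(c_j)+\ell_j\|x-c_j\|^2-27\delta_j\qquad\forall x\in\X .
\end{equation}
Hence stage $0$ has at most $1+\Delta/\delta_0$ rounds. A stage $j\ge1$ decreases $\Phi_j$ by at most $54\delta_j$ and has at most $55$ rounds. Each round makes $N_j+1$ first-order calls. For $1\le j\le J$ we have $K_{j-1}>1$, so $N_j\le10K_{j-1}^{2/(1+\beta)}$, and these bounds decrease geometrically. The total is $\cO((1+\Delta/\delta_0)(1+K_0^{2/(1+\beta)}))=\cO(\mathcal N)$.

\emph{Stationarity.} For $x\in\X$ let $t=\|x-c_J\|/R_J$ and $v=\|y^*(x)-y^*(c_J)\|/D_J$. Since $K_J\le1$, we have $BD_J^\beta\le\e_J$, and \eqref{ystar} gives $v^{q-\beta}\le t$. Therefore $v^\beta\le1+t$. Together with $\|w-y^*(c_J)\|\le D_J$, \eqref{Hx} and \eqref{coupling}, this yields
\begin{equation}\label{graderr}
\|\nabla g(x)-G\|\le\e_J(t^\nu+v^\beta+1)\le\e_J(3+2t).
\end{equation}
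Integrating along the segment from $c_J$ to $x$, we get
\[
g(x)-g(c_J)-\langle G,x-c_J\rangle\le\delta_J(3t+t^2)\le3\delta_J+2\ell_J\|x-c_J\|^2 .
\]
By the definition of $\hat x$, it follows that $\Phi_{J+1}(\hat x)\le\Phi_{J+1}(c_J)+3\delta_J$. The numbers $\Phi_{j+1}(c_j)$ do not increase with $j$, because $\Phi_{j+2}(c_{j+1})=\Phi_{j+1}(c_{j+1})\le\Phi_{j+1}(c_j)$. So for every $j\le J$,
\[
\Phi_{j+1}(\hat x)\le\Phi_{J+1}(\hat x)\le\Phi_{j+1}(c_j)+3\delta_j ,
\]
and \eqref{anchor} gives $\|\hat x-c_j\|\le6R_j$. The optimality condition for $\hat x$ is
\[
0\in G+\partial r(\hat x)+22\sum_{j=0}^J\ell_j(\hat x-c_j)+4\ell_J(\hat x-c_J).
\]
With $\ell_jR_j=\e_j$ and \eqref{graderr}, we conclude that
\[
\operatorname{dist}(0,\nabla g(\hat x)+\partial r(\hat x))\le15\e_J+132\sum_{j=0}^J\e_j+24\e_J\le\frac{171\,\e_0}{1-2^{-\theta}}=\e .
\]

\emph{Higher-order calls.} Consider one round and drop the index $j$. Let $\hat y_k$ maximize $Q_k$. Strong concavity gives $b_k\|\hat y_k-y_k\|^2\le\delta/(2N)$, whence $N\|\hat y_k-y_{k-1}\|^2/D^2\le2t_k+18$. In Lemma~\ref{lem:max}, the computation of $y_k$ therefore has
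\[
Z=2N\big(\|\hat y_k-y_{k-1}\|/D\big)^q\le2(2t_k+18)^{q/2},
\]
and it takes $\cO(1+t_k)$ runs of $\mathcal A$. The computation of $\bar w$ has $Z=(E/\delta)^{q/2}$ and takes $\cO(1+E/\delta)$ runs. By \eqref{motion}, the whole round takes $\cO(N(1+\max\{d,0\}/\delta))$ runs.

The sum of $\max\{d,0\}/\delta_j$ over a stage is at most $3+\Delta/\delta_0$ for $j=0$, and at most $57$ for $j\ge1$. So all rounds together take $\cO(\mathcal N)$ runs. Line~3 has $Z\le\sigma R_y^q/\delta_0$ for $j=0$ and $Z\le2$ for $j\ge1$. Each run, including the function values needed for the tests, costs $\cO(M)$ calls.
\end{proof}

With $\beta=\nu$ and $B=L_{xy}$, Theorem~\ref{th:upper} involves neither $D_\X$ nor $\varrho$. It then gives the exponent $\frac{1+\nu}\nu+\frac2{1+\nu}-\frac2q$, which is already below $q/\nu$ whenever $q>1+\nu$. Lemma~\ref{lem:interp} will lower it to $\gamma$ in Theorem~\ref{th:main}.

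\section{Optimality of the Proposed Approach}

We follow the zero-chain and resisting-oracle scheme of \cite{CDHS}. The idea of lengthening a non-convex chain by inner chains comes from \cite{LTZJ,ZYGKH}. Our inner chains, in which dual coordinates multiply weighted differences of primal ones, are of the type used in \cite{PZL}. In this section $C$ and $C_1$ denote constants depending only on $\nu$.

\subsection*{A hard function for the outer problem}

For $\nu<1$, the gradient of a sum of $n$ identical bounded links has H\"older constant of order $n^{(1-\nu)/2}$, so the usual chains are not suitable. We arrange the links in a binary tree of scales. Coarse variables switch off the parts of the chain that are finished or not yet started.

\begin{lem}\label{lem:chain}
Let $n=3\cdot2^m-2$ for an integer $m\ge0$. There are weights $\omega_1,\dots,\omega_n\ge1$ with $\omega_{i+1}\le2\omega_i$ and $\|\omega\|\le Cn^{1/(1+\nu)}$, and a smooth function $f(s,u)$ from $\R^n\times\R^n$ to $[0,Cn]$, with the following properties.
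\begin{enumerate}
\item[(a)] $\nabla f$ is $\nu$-H\"older with constant $C$.
\item[(b)] $f$ is non-increasing in every variable. Moreover, $\partial_{s_i}f=0$ if $s_i\notin(0,\omega_i)$, and $\partial_{u_i}f=0$ if $s_i=u_i=0$ or $u_i\ge4\omega_i$.
\item[(c)] Suppose that $s_1\ge1$, that $s_{i+1}\ge u_i-1$ for $i<n$, and that $u_i\ge-1$ and $\partial_{u_i}f(s,u)>-1$ for all $i$. Then $u_n>3\omega_n$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix smooth non-decreasing functions $a$ and $\chi$ on $\R$. Let $a=0$ on $(-\infty,0]$ and $a=1$ on $[1,\infty)$. Let $\chi=0$ on $(-\infty,-2]$, $\chi(u)=u+2$ on $[-1,3]$, and $\chi=6$ on $[4,\infty)$. The link
\[
\Psi(s,u)=12-(a(s)+a(u))\chi(u)
\]
takes values in $[0,12]$, has bounded derivatives, and satisfies (b) with weight $1$. In addition,
\begin{equation}\label{link}
\max\{s,u\}\ge1,\quad u\ge-1,\quad\partial_u\Psi(s,u)>-1\quad\Longrightarrow\quad u>3 .
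\end{equation}
For $\nu=1$ take $f=\sum_i\Psi(s_i,u_i)$ and $\omega_i=1$. Then (a) and (b) are immediate, and (c) follows by applying \eqref{link} for $i=1,\dots,n$ in turn.

\emph{Construction for $\nu<1$.} Put $\lambda_m=2^{m/(1+\nu)}$, $W_0=12$ and $W_m=2W_{m-1}+24\lambda_m$. Since $\sum_m2^{-m}\lambda_m<\infty$, we have $W_m\le C2^m=C\lambda_m^{1+\nu}$. Let $f_0=\Psi$, a function of one pair of \emph{level} $0$. The arguments of $f_m$ are, in this order, a block $\xi'$ of arguments of $f_{m-1}$, a pair $(s,u)$, a second such block $\xi''$, and a pair $(\tilde s,\tilde u)$. The two new pairs have level $m$. With $\alpha=a(u/\lambda_m-1)$, define
\[
f_m=(1-\alpha)\big(f_{m-1}(\xi')+W_{m-1}\big)+\alpha f_{m-1}(\xi'')
+\lambda_m\Psi\Big(\frac{s}{\lambda_m},\frac{u}{\lambda_m}\Big)+\lambda_m\Psi\Big(\frac{\tilde s}{\lambda_m},\frac{\tilde u}{\lambda_m}\Big).
\]
Take $f=f_m$, and give each pair of level $l$ the weight $\lambda_l$. There are $3\cdot2^m-2$ pairs in all. A pair of level $l\ge1$ directly follows one of level $l-1$, so $\omega_{i+1}\le2\omega_i$. At most $2^{m-l+1}$ pairs have level $l$, and $2/(1+\nu)>1$, so $\|\omega\|^2\le C\lambda_m^2$.

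By induction, $0\le f_m\le W_m$. Hence $f_{m-1}(\xi')+W_{m-1}\ge f_{m-1}(\xi'')$, and the dependence through $\alpha$ contributes a non-positive term to $\partial_uf_m$. This term vanishes for $u\notin(\lambda_m,2\lambda_m)$. Property (b) follows by induction.

\emph{Proof of (a).} Let $\nabla_l$ be the gradient with respect to all variables of level $l$. We claim that
\begin{equation}\label{levels}
\|\nabla_lf_m\|\le C\lambda_l^\nu,\qquad\|\nabla_k\nabla_lf_m\|\le C\lambda_l^\nu/\lambda_k\qquad(0\le l\le k\le m).
\end{equation}
This is clear for $m=0$. If only levels below $m$ are involved, the derivative of $f_m$ consists of two copies of the same derivative of $f_{m-1}$, with factors $1-\alpha$ and $\alpha$. So the supremum of its norm does not increase. For the top level, direct differentiation gives
\[
\|\nabla_mf_m\|\le C\Big(\frac{W_{m-1}}{\lambda_m}+1\Big)\le C\lambda_m^\nu,\qquad
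\|\nabla_m^2f_m\|\le C\Big(\frac{W_{m-1}}{\lambda_m^2}+\frac1{\lambda_m}\Big)\le C\lambda_m^{\nu-1}.
\]
This proves the first bound in \eqref{levels}. For $l<m$ it follows that $\|\nabla_m\nabla_lf_m\|\le2\|a'\|_\infty\lambda_m^{-1}\sup\|\nabla_lf_{m-1}\|\le C\lambda_l^\nu/\lambda_m$, which completes the second.

By \eqref{levels}, $\nabla_lf$ is Lipschitz with constant at most $C\sum_{k\le l}\lambda_k^\nu/\lambda_l+C\sum_{k>l}\lambda_l^\nu/\lambda_k\le C\lambda_l^{\nu-1}$. So the gradients of $f$ at two points at distance $t$ differ by at most
\[
C\sum_{\lambda_l\le t}\lambda_l^\nu+Ct\sum_{\lambda_l>t}\lambda_l^{\nu-1}\le Ct^\nu .
\]

\emph{Proof of (c).} For $m=0$ this is \eqref{link}. Let $m\ge1$. If $u\le\lambda_m$, then $\alpha=0$ and the induction hypothesis applies to $\xi'$. It gives $s\ge3\lambda_{m-1}-1\ge\lambda_m$. Thus $\max\{s,u\}\ge\lambda_m$ in every case. Since $\partial_uf_m\le(\partial_u\Psi)(s/\lambda_m,u/\lambda_m)$, implication \eqref{link} gives $u>3\lambda_m$. Then $\alpha=1$, and the first $s$-variable of $\xi''$ is at least $1$. The induction hypothesis for $\xi''$ gives $\tilde s\ge\lambda_m$, and \eqref{link} gives $\tilde u>3\lambda_m$.
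\end{proof}

\subsection*{Adding the inner problem}

Fix an integer $N\ge0$. For $z=(z_{i,j})$ with $1\le i\le n$ and $0\le j\le N$, put
\[
u_i=z_{i,0},\qquad s_1=1,\qquad s_{i+1}=z_{i,N},\qquad\tilde f(z)=f(s,u)+\sqrt{1+\|u_-\|^2}-1,
\]
where $u_-=\min\{u,0\}$ coordinatewise. The added term is non-increasing and has a bounded Lipschitz gradient. So for some $C_1$, we have $\tilde f\ge0$ and $\tilde f(0)\le C_1n$, and $\nabla\tilde f$ is $\nu$-H\"older with constant $C_1$.

Let $\pi_0=\pi_N=1$ and $\pi_j=N^{-1/2}$ for $0<j<N$. Define
\[
(Az)_{i,j}=\frac1{\sqrt N}\Big(\frac{z_{i,j-1}}{\pi_{j-1}}-\frac{z_{i,j}}{\pi_j}\Big),\qquad1\le j\le N .
\]
For $N=0$ the matrix $A$ has no rows. We have $\|A\|\le2$ and $\|\pi\|\le\sqrt3$, and $A$ annihilates every $z$ whose blocks are multiples of $\pi$. Put
\[
\tilde g(z)=\tilde f(z)+\max_\zeta\big\{N\langle Az,\zeta\rangle-\tfrac1q\|\zeta\|^q\big\},\qquad\bar z_{i,j}=4\omega_i\pi_j .
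\]

\begin{lem}\label{lem:lift}
If $\|\nabla\tilde g(z)\|\le1/4$, then $z_{n,0}\ne0$. Moreover, $\langle\nabla\tilde g(z),z-\bar z\rangle\ge0$ for all $z$.
\end{lem}
\begin{proof}
For the maximizer $\zeta$ we have $\nabla\tilde g=\nabla\tilde f+NA^\top\zeta$ and $NAz=\|\zeta\|^{q-2}\zeta$.

Suppose that $\|\nabla\tilde g\|\le1/4$. The $i$-th block $(\nabla\tilde f)_i$ is non-positive and is supported on $j\in\{0,N\}$. Therefore
\[
\|(\nabla\tilde f)_i\|\le|\langle(\nabla\tilde f)_i,\pi\rangle|=|\langle(\nabla\tilde g)_i,\pi\rangle|,
\]
and $\|\nabla\tilde f\|\le\sqrt3/4<1/\sqrt2$. All contributions to $\nabla\tilde f$ have the same sign. Hence $\partial_{u_i}f>-1$ for all $i$, and $\|u_-\|<1$.

If $N=0$, then $s_{i+1}=u_i$. If $N\ge1$, then
\[
\zeta_{i,j}=\sqrt N(A^\top\zeta)_{i,0}+\sum_{0<l<j}(A^\top\zeta)_{i,l},
\]
and the Cauchy--Schwarz inequality gives $\|\zeta\|\le\sqrt2N\|A^\top\zeta\|\le\sqrt2(1+\sqrt3)/4<1$. Consequently,
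\[
|u_i-s_{i+1}|=\sqrt N\Big|\sum_j(Az)_{i,j}\Big|\le N\|Az\|=\|\zeta\|^{q-1}\le1 .
\]
In both cases Lemma~\ref{lem:chain}(c) gives $z_{n,0}>0$.

For the second claim, $\langle NA^\top\zeta,z-\bar z\rangle=\|\zeta\|^q\ge0$. By Lemma~\ref{lem:chain}(b) and $\omega_{i+1}\le2\omega_i$, each derivative $\partial_{z_{i,j}}\tilde f$ is non-positive and vanishes when $z_{i,j}\ge\bar z_{i,j}$. So $\langle\nabla\tilde f,z-\bar z\rangle\ge0$ as well.
\end{proof}

\subsection*{The lower bound and the main result}

Fix $p\ge1$, $\nu\in(0,1]$, $q\ge2$ and positive constants $L_{xx},L_{xy},L_{yx},L_{yy},\sigma,\Delta,\varrho$. Let $\mathcal P$ be the class of problems \eqref{problem} with these constants, in all dimensions, in which $\X$ is the ball of radius $\varrho$ around $x^0=0$, $r=0$ on $\X$, and $y^0=y^*(0)=0$. Put $\Delta'=\min\{\Delta,L_{xx}\varrho^{1+\nu}\}$.

\begin{teo}\label{th:lower}
There are $c_*>0$, depending only on $q$ and $\nu$, and $B_0>0$, depending only on the constants of $\mathcal P$, with the following property. Let $\delta_\e\le c_*\Delta'$ and $K_\e=\frac{B_0}{\e}(\delta_\e/\sigma)^{1/q}$. Suppose that a deterministic method finds an $\e$-stationary point of every problem in $\mathcal P$ within $T$ oracle calls, for some finite $T$. Then on some problem in $\mathcal P$ it makes at least
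\[
c_*\frac{\Delta'}{\delta_\e}(1+K_\e)
\]
first-order calls. If $K_\e\ge1/c_*$, it also makes at least this many higher-order calls. For $\nu=1$ one can take $B_0=L_{xy}$ if $p\ge2$, and $B_0=\min\{L_{xy},L_{yx}\}$ if $p=1$.
\end{teo}
\begin{proof}
\emph{The instance.} Set
\[
R=\Big(\frac{16C_1\e}{L_{xx}}\Big)^{1/\nu},\qquad\delta=16\e R,\qquad D=\Big(\frac{\delta}{2^{q-2}\sigma}\Big)^{1/q},\qquad N=\Big\lfloor\frac{B_0D}{32\e}\Big\rfloor .
\]
We have $(R\|\bar z\|)^{1+\nu}\le Cn\delta/L_{xx}$, and $\delta$ is a constant multiple of $\delta_\e$. So for small $c_*$ we can choose $n=3\cdot2^m-2\ge4$ such that
\[
C_1n\delta\le\Delta,\qquad R\|\bar z\|\le\varrho/2,\qquad n\ge\Delta'/(C\delta_\e).
\]
Let $n_x=n_y=n(N+1)+T+1$. Let $U$ and $V$ have orthonormal columns, indexed by the coordinates of $z$ and $\zeta$ respectively. The matrix $\Gamma=\frac{\delta N}{RD}VAU^\top$ has norm at most $B_0$. Define
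\[
h(y)=\frac{2^{q-2}\sigma}{q}\|y\|^q,\qquad F(x,y)=\delta\tilde f(U^\top x/R)+\langle\Gamma x,\phi(y)\rangle-B_0\varrho\,\psi(y),
\]
with $\phi$ and $\psi$ chosen below. The function $h$ is uniformly convex with constant $\sigma$ \cite{Nes08}. The gradient $\nabla_xF$ is $\nu$-H\"older in $x$ with constant $C_1\delta/R^{1+\nu}=L_{xx}$.

For $\nu=1$ take $\phi(y)=y$ and $\psi=0$. Then $F$ is affine in $y$, and \eqref{Hx} and \eqref{Hy} hold with the stated $B_0$.

For $\nu<1$ a bilinear term violates \eqref{Hx} for distant $y,y'$, so we cut it off. Take $\phi(y)=a(3-\|y\|)\,y$ and $\psi(y)=\psi_0(\|y\|)$, where $\psi_0$ is smooth, $\psi_0=0$ on $[0,1]$, $\psi_0''>0$ on $(1,4)$ and $\psi_0''=0$ on $[4,\infty)$. The map $\phi$, and the derivatives of $\phi$ and $\psi$ of each positive order, are bounded independently of the dimension. The second derivative of $\phi$ vanishes outside the shell $2\le\|y\|\le3$. On this shell the eigenvalues $\psi_0''$ and $\psi_0'/\|y\|$ of $\nabla^2\psi$ are bounded away from zero. Since $\|\Gamma x\|\le B_0\varrho$ on $\X$, multiplying $\psi_0$ by a large absolute constant makes $F(x,\cdot)$ concave. Bounded Lipschitz maps are $\nu$-H\"older, and $\|x-x'\|\le(2\varrho)^{1-\nu}\|x-x'\|^\nu$ on $\X$. So the remaining three constants in \eqref{Hx} and \eqref{Hy} are at most $B_0$ times a number depending only on $p,\nu,\varrho$. We choose $B_0$ so small that they do not exceed $L_{xy},L_{yx},L_{yy}$, and that $B_0\varrho\le2^{q-2}\sigma$. The last condition puts the maximizer of $\langle\Gamma x,y\rangle-h(y)$ in the unit ball. There the cut-off changes neither values nor gradients, so by concavity it does not change the maximum.

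In both cases $g(x)=\delta\tilde g(U^\top x/R)$. In particular $g\ge0$, $g(0)\le\Delta$ and $y^*(0)=0$, so the instance belongs to $\mathcal P$.

\emph{Stationary points.} Let $x$ be $\e$-stationary and $z=U^\top x/R$. Then $\|U\nabla\tilde g(z)+\tau x\|\le1/16$ for some $\tau\ge0$, with $\tau=0$ unless $\|x\|=\varrho$. If $\|x\|=\varrho$, we take the inner product with $x-RU\bar z$. The second claim of Lemma~\ref{lem:lift} gives $\tau\varrho^2/2\le\frac1{16}\cdot\frac{3\varrho}2$. In either case $\tau\|x\|\le3/16$, so $\|\nabla\tilde g(z)\|\le1/4$. Hence $z_{n,0}\ne0$.

\emph{The resisting oracle.} Order the coordinates, and with them the columns of $U$ and $V$, as
\[
z_{1,0},\ \zeta_{1,1},\ z_{1,1},\ \dots,\ \zeta_{1,N},\ z_{1,N},\ z_{2,0},\ \zeta_{2,1},\ \dots
\]
If $z$ and $\zeta$ vanish beyond position $t$, then $\nabla\tilde f(z)$, $A^\top\zeta$ and $Az$ vanish beyond position $t+1$. This follows from Lemma~\ref{lem:chain}(b) and the definition of $A$.

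We fix the columns in this order while the method runs. A new column of $U$ is chosen orthogonal to the earlier columns of $U$ and to the $x$-parts of all queries so far, including the current one. Columns of $V$ are chosen in the same way using the $y$-parts.

Suppose that $t$ columns are fixed when $(x,y)$ is queried. Since $\phi(y)$ is a multiple of $y$, the vectors $z=U^\top x/R$ and $\zeta=V^\top\phi(y)/D$ vanish beyond position $t$. They are already determined, and so is $F(x,y)$. The reply
\[
\nabla_xF(x,y)=\tfrac\delta RU\big(\nabla\tilde f(z)+NA^\top\zeta\big)
\]
needs at most one new column, namely column $t+1$ if it belongs to $U$. The entire function $F(x,\cdot)$ is determined by $\tilde f(z)$ and $VAz$. So a higher-order reply needs at most one new column, namely column $t+1$ if it belongs to $V$. We fix column $t+1$ in exactly these two cases.

A transcript of at most $T$ calls can always be completed to an instance, so the method stops within $T$ calls. We then choose the remaining columns orthogonal to all queries and, for $U$, to the output. The output must have $z_{n,0}\ne0$, so the column of $z_{n,0}$ was fixed during the run. This takes more than $(n-1)(N+1)$ first-order calls and at least $(n-1)N$ higher-order calls. Finally, $B_0D/(32\e)$ equals $K_\e$ up to a factor depending only on $q$ and $\nu$. Both claims follow for small $c_*$.
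\end{proof}

We can now combine the two theorems in the setting of \cite[Theorem~2]{AGDSR}.

\begin{teo}\label{th:main}
Let $q=p+\nu\ge2$ with $\nu\in(0,1]$, let the other problem parameters be fixed, and let $\gamma$ be given by \eqref{gamma}. As $\e\to0$, Algorithm~\ref{alg:main} finds an $\e$-stationary point of problem \eqref{problem} with $\cO(\e^{-\gamma})$ first-order calls and $\cO(\e^{-\gamma})$ higher-order calls. Every deterministic method with a dimension-independent bound on its number of calls needs $\Omega(\e^{-\gamma})$ first-order calls in the worst case. If $q>1+1/\nu$, it also needs $\Omega(\e^{-\gamma})$ higher-order calls.
\end{teo}
\begin{proof}
Take $\beta=\min\{1,\nu q/(1+\nu)\}$. If $\nu=1$, then $\beta=\nu$ and \eqref{coupling} holds by \eqref{Hx}. If $\nu<1$, then $p\ge2$ and $1+\nu<q<p(1+\nu)$. So $\nu<\beta<\nu p$, and Lemma~\ref{lem:interp} gives \eqref{coupling}.

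The square bracket in Theorem~\ref{th:upper} is independent of $\e$ if $q\le1+1/\nu$. Otherwise $\beta=1$, and the bracket is of order $\e^{\frac{1+\nu}{\nu q}-1}$. In both cases $\mathcal N=\cO(\e^{-\gamma})$. The lower bounds follow from Theorem~\ref{th:lower}, because $K_\e$ is of order $\e^{\frac{1+\nu}{\nu q}-1}$.
\end{proof}

For $\nu=1$ and $p\ge2$, the first-order bounds of Theorems~\ref{th:upper} and~\ref{th:lower} also agree in the constants of the problem. For every $q\ge2$, and $\e^2/(c_*L_{xx})\le\Delta\le L_{xx}\varrho^2$, both are of order
\[
\frac{L_{xx}\Delta}{\e^2}+\frac{L_{xy}L_{xx}^{1-1/q}\Delta}{\sigma^{1/q}\,\e^{3-2/q}} .
\]

\section{Conclusions}

For $q=p+\nu$, the deterministic complexity of finding an $\e$-stationary point of problem \eqref{problem} is $\Theta(\e^{-\gamma})$, both in first-order calls and in the total number of calls. This replaces the exponent $q/\nu$ of \cite{AGDSR}. The higher-order count keeps the factor \eqref{M} and loses the logarithmic factor. Taken separately, it is optimal in $\e$ when $q>1+1/\nu$.

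Some questions remain. We have not determined the separate higher-order count for $q\le1+1/\nu$ or for $q\ne p+\nu$, and our lower bound does not cover randomized methods. Also, Algorithm~\ref{alg:main} uses the H\"older constants, whereas the outer method of \cite{AGDSR} adapts to them. An adaptive version with the same complexity would be of interest.

\end{document}
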